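# The Classification of Learning Requirements by Their Dependence on the Hypothesis Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

An indexed family of recursive languages may be learnt *exactly*, *class preservingly* or *class comprisingly*. Lange and Zeugmann compared these modes for six learning types and met three patterns: all modes agree, only the first two agree, or all differ.

We settle the comparison for *every* requirement that refers only to the Venn diagram of the hypotheses and their consistency with the data, and that survives skipping and postponing guesses. Such requirements define continuum many learning types. We prove that there is no fourth pattern, and we give a combinatorial criterion telling which pattern applies.

On text, the only types independent of the hypothesis space are finite learning, learning in the limit, and the restrictions of the latter to families with inclusion chains of bounded length. On informant, only the first two remain. Every dependence is witnessed by explicit families of regular languages.

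## 1. Introduction

In Gold's (1967) model, a machine reads ever longer segments of a presentation of an unknown language, and its guesses have to stabilize on a correct description. The presentation is either a *text*, which lists the strings of the language, or an *informant*, which classifies all strings. Since Angluin (1980), much of the theory has dealt with indexed families, i.e., lists of languages having a uniform decision procedure. Often the intermediate guesses must obey some requirement. For instance, they may have to grow monotonically, or a guess may be given up only after the data have refuted it.

The guesses are interpreted in a hypothesis space. Learning is *exact* if the family, in its given enumeration, serves as this space. It is *class preserving* if any space describing the same languages may be chosen, and *class comprising* if further languages may be added.

Lange and Zeugmann (1993a) asked how much this choice matters. For finite learning and for learning in the limit it is irrelevant. For dual strong-monotonic learning, the first two modes collapse to finite learning, while the third is stronger. For three other notions of monotonicity, all modes differ.

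Further notions of monotonicity and bounds on the number of mind changes have been treated individually (cf. Lange and Zeugmann, 1993b; Lange, 1994; Lange, Zeugmann and Kapur, 1996; and the survey by Lange, Zeugmann and Zilles, 2008). Jain, Stephan and Ye (2008) studied learners that must cope with every hypothesis space. Kötzing and Palenta (2016) obtained normal forms for all *delayable* restrictions, and Berger et al. (2020) compared a list of such restrictions on indexed families. To our knowledge, no general result has said which requirements make the hypothesis space matter.

Our goal is to answer this question for all requirements satisfying two invariance conditions (cf. Definition 3). First, we prove that the three patterns above are the only possible ones (cf. Theorem 1). In particular, whenever new descriptions of the same languages increase the learning power, new languages increase it once more.

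Next, we determine the learning types for which all modes agree. On text they form the single chain

$$FIN\subset LIM^1\subset LIM^2\subset\dots\subset LIM,$$

where $LIM^h$ consists of the learnable families without an inclusion chain of $h+1$ languages. The intermediate pattern occurs precisely when mind changes are permitted from overly general guesses, but from no other consistent wrong guess.

Finally, on informant the only independent types are finite learning and learning in the limit (cf. Theorem 11). Thus, independence of the hypothesis space characterizes Gold's two original models.

The proof rests on a normal form for exact learners, which we call *patience*. Every learnable family has a patient learner. Conversely, every run of a patient learner can be forced, on a suitable family, upon all class preserving learners. If the requirement forbids such a run, we then find a forbidden one that a richer hypothesis space can avoid.

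Three ideas are borrowed. The forcing argument iterates the use of two nested halting computations in Theorems 3 and 5 of Lange and Zeugmann (1993a). Hypotheses whose meaning depends on a later event appear in their Theorems 4 and 9. Spoiling a hypothesis is a variant of *poisoning* (cf. Kötzing and Palenta, 2016, and the references therein).

Section 2 contains the definitions, and Section 3 states the classification for text. Sections 4 and 5 prove it, and Section 6 draws consequences. Section 7 treats informants, and Section 8 lists open problems.

## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$, and let $\subset$ denote proper inclusion. We fix an acceptable programming system $\varphi$ with complexity measure $\Phi$, and set $\Phi_k(k)=\infty$ if $\varphi_k(k)$ diverges. The halting set is $K=\{k\mid \Phi_k(k)<\infty\}$.

Languages are subsets of $\{a,b\}^*$. A *hypothesis space* is a sequence $\mathcal G=(G_j)_{j\in\mathbb N}$ of languages with uniformly decidable membership. An *indexed family* is such a sequence of non-empty languages. We often give languages *names* from a non-empty r.e. set, with membership decidable uniformly in the name. Listing the names then yields a hypothesis space, and to output a name means to output its first position in the list.

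An *inductive inference machine* (abbr. IIM) is an algorithm that, on each initial segment of a presentation, outputs a number or nothing. Its *current hypothesis* is the last number it has output.

**Definition 1. (Gold, 1967)** *An IIM identifies $\mathcal L$ in the limit with respect to $\mathcal G$ iff, on every presentation of every $L\in\mathcal L$, its current hypothesis is eventually a fixed $j$ with $G_j=L$. It identifies $\mathcal L$ finitely iff, in addition, it stops after its first output.*

**Proposition 1.** *For finite identification and for identification in the limit, the exact, class preserving and class comprising modes are equally powerful. On informant, every indexed family is exactly identifiable in the limit.*

For text, see Theorem 1 and Proposition 2 of Lange and Zeugmann (1993a). Their argument for finite learning also applies to informants: replace the single guess by the first member of the family consistent with the data on which it was made. The last assertion is Gold's identification by enumeration.

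We write $FIN$ and $LIM$ for the resulting collections of indexed families. The *height* of a collection of sets is the supremum of the sizes of its chains under $\subset$. For $1\le h\le\infty$, let $LIM^h$ consist of the families in $LIM$ of height at most $h$.

Unless one kind of presentation is named, everything below applies to both. Let $L$ be the target and let $T$ be the set of strings seen so far. A language $H$ is *consistent* with $T$ iff $H\cap T=L\cap T$. Otherwise, $T$ *refutes* $H$. On text, consistency means $T\subseteq H$.

**Definition 2.** *A record is a sequence $\rho=(T_i,H_i)_{1\le i\le n}$, $n\ge1$, of finite sets of strings $T_1\subseteq\dots\subseteq T_n$ and languages $H_i$. Its target is $H_n$, which must be non-empty and, on text, must include $T_n$. The record is consistent iff each $H_i$ is consistent with $T_i$. The type of a string $w$ is $\{i\mid w\in H_i\}$.*

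Every successful run of an IIM has a record. It has one entry for the first hypothesis and one for each change of the current hypothesis. The entry consists of the strings seen at that moment and the language guessed.

**Definition 3.**

(1) *Two records of equal length are similar iff the same non-empty types occur in both, and for all $i,j$, $T_j$ refutes $H_i$ in one record just if it does so in the other.*

(2) *A contraction of $(T_i,H_i)_{i\le n}$ is a consistent record $(T'_p,H_{i_p})_{p\le m}$ with $i_1<\dots<i_m$, $H_{i_m}=H_n$ and $T'_p\supseteq T_{i_p}$ for all $p$.*

(3) *A requirement is a non-empty class of records closed under similarity and contraction.*

Closure under contraction says that a legal run stays legal if guesses are skipped or made on more data. This is delayability in the sense of Kötzing and Palenta (2016), demanded only for consistent outcomes. Every requirement contains all records of length one.

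An *$R$-learner* for $\mathcal L$ identifies $\mathcal L$ in the limit, and all its records on presentations of members of $\mathcal L$ lie in $R$. By

$$E[R]\subseteq P[R]\subseteq C[R]$$

we denote the collections of indexed families having an exact, a class preserving, and a class comprising $R$-learner, respectively.

The following notions are requirements (cf. Angluin, 1980; Lange, Zeugmann and Kapur, 1996; Kötzing and Palenta, 2016). Each condition is imposed for all $i<j$.

| Notion | Condition |
|---|---|
| strong-monotonic; its dual | $H_i\subseteq H_j$; $\;H_i\supseteq H_j$ |
| weak-monotonic; its dual | the same, unless $T_j$ refutes $H_i$ |
| monotonic; its dual | $H_i\cap H_n\subseteq H_j$; $\;H_j\subseteq H_i\cup H_n$ |
| conservative | $T_j$ refutes $H_i$ |
| cautious | not $H_j\subset H_i$ |
| decisive | if $H_i=H_j$, then $H_i=H_{i+1}=\dots=H_j$ |
| non-U-shaped | the same, for $j=n$ only |
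| semantically finite | $H_i\ne H_n$ |
| at most $k$ mind changes | $n\le k+1$ |

Unions and intersections of requirements are again requirements. If dual weak monotonicity is demanded of adjacent guesses only, it is not closed under contraction, and that variant is not covered.

Next, we single out some records. Those in Definition 4 are unique up to similarity. Call a record *justified* iff it is consistent and $T_{i+1}$ refutes $H_i$ for all $i<n$.

**Definition 4.**

(1) *An elementary record is a consistent record of length two in which $H_1\ne H_2$, $H_1\cap H_2\ne\emptyset$, and $T_2$ refutes $H_1$ if any data for $H_2$ can do so. It is called UP if $H_1\subset H_2$, DOWN if $H_1\supset H_2$, and CROSS otherwise.*

(2) *On text, for $m\ge0$ and $l\ge1$, let $\Gamma(m,l)$ be the justified record of length $m+l$ in which $H_{m+1}\subset\dots\subset H_{m+l}$ and every non-empty type compatible with these inclusions occurs. We set $h(R)=\sup\{l\mid\Gamma(0,l)\in R\}$.*

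Thus $\Gamma(0,2)$ is UP and $\Gamma(1,1)$ is CROSS. By contraction, $\Gamma(0,l)\in R$ for all finite $l\le h(R)$.

**Definition 5.** *Let $\rho=(T_i,H_i)_{i\le n}$ be consistent, with $T_1\cap H_n\neq\emptyset$ and $H_i\ne H_{i+1}$ for all $i<n$. Then $\rho$ is $h$-patient iff there are finite sets $W_1\subseteq\dots\subseteq W_{n+1}$, called windows, such that $W_{n+1}$ contains a string of every non-empty type that occurs, and:*

(P1) *For $j\le n$, we have $T_j\subseteq W_j$, and any two different languages among $H_1,\dots,H_j$ differ on $W_j$.*

(P2) *For $j\le n$ and every $w\in W_j\cap H_j$ (on informant, every $w\in W_j$), some $w'\in T_j$ belongs to exactly the same languages among $H_1,\dots,H_j$ as $w$.*

(P3) *For $j\le n+1$, the collection $\{H_i\cap W_j\mid i\le\min(j,n)\}$ has height at most $h$.*

*"Patient" means $\infty$-patient.*

Intuitively, the learner inspects its guesses through a finite window. It makes a new guess only after the data have met every visible region of the Venn diagram that they must meet if the guess is correct.

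## 3. The Classification

Our main result is the following.

**Theorem 1.** *Let $R$ be a requirement for text, and let $h=h(R)$. Exactly one of the following cases applies.*

| Case | Condition on $R$ | Learning power |
|---|---|---|
| (A) | it contains no elementary record | $FIN=E[R]=P[R]=C[R]$ |
| (B) | DOWN is its only elementary record | $FIN=E[R]=P[R]\subset C[R]$ |
| (C) | it contains all $h$-patient records | $E[R]=P[R]=C[R]=LIM^h$ |
| (D) | none of the above | $E[R]\subset P[R]\subset C[R]$ |

*In Case (D) there are an indexed family $\mathcal F^+\in P[R]\setminus E[R]$ of regular languages and an indexed subfamily $\mathcal F^-\in C[R]\setminus P[R]$. An oracle $A$ enables an IIM to $R$-learn $\mathcal F^+$ exactly, or $\mathcal F^-$ class preservingly, if and only if $K\le_T A$.*

The theorem follows from Theorems 2 to 6 below. We put the pieces together at the end of Section 5.

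The criterion is easy to apply. Dual strong-monotonic learning falls under (B), and learning without mind changes under (A). All other notions of our table contain UP, so $h\ge2$ for them. Let $H=\{w,v\}$ and $H'=\{w,v'\}$ for distinct strings $w,v,v'$. The record

$$(\{w\},H),\ (\{w\},H'),\ (H,H)$$

is 2-patient, with windows $\{w\},H,H,H\cup H'$. It violates each of these notions, except possibly cautiousness and the mind change bounds. Cautiousness forbids the 2-patient record $(\{w\},H),(\{w\},\{w\})$. A bound of $k$ mind changes forbids $\Gamma(k+1,1)$, which is 1-patient (cf. Section 5). Hence all these notions, and all their intersections, fall under (D).

## 4. Equalities

We begin with bounds that do not involve patience.

**Theorem 2.** *Let $R$ be a requirement. Then $FIN\subseteq E[R]$, and:*

(1) *On text, $C[R]\subseteq LIM^{h(R)}$.*

(2) *If $R$ contains no elementary record, then $C[R]=FIN$.*

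(3) *On text, if $R$ contains neither UP nor CROSS, then $P[R]=FIN$.*

*Proof.* The first inclusion follows from Proposition 1. Let $M$ be an $R$-learner for $\mathcal L$.

For (1), let $L_1\subset\dots\subset L_l$ be members of $\mathcal L$. Successively choose segments $\sigma_1,\dots,\sigma_l$, each extending the preceding one. Take for $\sigma_i$ an initial segment of a text for $L_i$ on which the current hypothesis describes $L_i$, and which contains a string outside $L_{i-1}$ if $i>1$. On a text for $L_l$ extending $\sigma_l$, the record of $M$ contracts to $\Gamma(0,l)$. Hence $l\le h(R)$.

For (2) and (3), let $M'$ wait until it has seen a positive example and the current hypothesis $H$ of $M$ is consistent with the data. This must happen. Then $M'$ outputs that hypothesis and stops.

Suppose $H$ differs from the target $L$. Keep the entry of $H$, with the present data, and the last entry, with sufficiently large data. This contraction is elementary and lies in $R$. In (2), this is impossible. In (3), it must be DOWN. If $M$ is class preserving, then $L\subset H$ is a chain in $\mathcal L$, contradicting (1) and $h(R)=1$. Thus $M'$ identifies $\mathcal L$ finitely.

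q.e.d.

**Theorem 3.** *Every $\mathcal L\in LIM^h$ has an exact learner all of whose records are $h$-patient.*

*Proof.* Let $N$ identify $\mathcal L=(L_j)_{j\in\mathbb N}$ exactly (cf. Proposition 1). For a segment $t_x$ of length $x$, let $T$ be its set of strings. Let $W$ consist of $T$ and the first $x$ strings of $\{a,b\}^*$. Let $j_1,\dots,j_{n-1}$ be the earlier outputs of the IIM $M$ to be defined.

$M(t_x)=$ "If $N$ has no current hypothesis or no positive example has appeared, output nothing. Otherwise, let $i$ be the current hypothesis of $N$.

(A) If $L_i$ agrees on $W$ with some $L_{j_p}$, let $j=j_p$ for the least such $p$. Otherwise, let $j=i$.

(B) Output $j$ if it is not the current hypothesis, $L_j$ is consistent with the data, and (P2) and (P3) hold at position $n$ for $H_n=L_j$, $T_n=T$ and $W_n=W$. Otherwise, output nothing."

By (A), a number output for the first time describes a language that differs on $W$ from all earlier guesses. This gives (P1), and it shows that neighbouring entries have different languages.

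After $N$ has converged to $i$, the IIM $M$ outputs only $i$ or numbers it has used before. So $i$ and the outputs of $M$ form a finite set $J$. Consider the atoms of the Boolean algebra generated by the $L_j$ with $j\in J$. Eventually every number that $M$ ever uses has appeared, $W$ meets every atom, and $T$ meets every atom inside the target (on informant, every atom). From then on, (A) yields a fixed index of the target, and this index satisfies consistency, (P2) and (P3). Hence $M$ converges to it.

Finally, obtain $W_{n+1}$ from the last window by adding a string of each type. Then (P3) holds at position $n+1$, since $\mathcal L$ has height at most $h$.

q.e.d.

## 5. Separations

Fix an $h$-patient record $\rho=(T_i,H_i)_{i\le n}$ with its windows. We build families that replay $\rho$ at a pace set by halting computations.

Take a *blank* $\bot$ that lies in no $H_i$, and let $V_j=W_j\cup\{\bot\}$. The elements of these sets are called *colours*. For $j\le n$, define $f_j:V_j\to V_j$ as follows. If (P2) applies to $w$ and $w\notin T_j$, let $f_j(w)$ be a string $w'$ as in (P2). Otherwise, let $f_j(w)=w$. Thus $f_j$ fixes $T_j$ and $\bot$, and it preserves membership in $H_1,\dots,H_j$.

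For $\mathbf k=(k_1,\dots,k_{2n})\in\mathbb N^{2n}$, set

$$u_0=0,\qquad u_p=u_{p-1}+1+\Phi_{k_p}(k_p),\qquad s_j=u_{2j}\ \ (0\le j\le n),\qquad s_{n+1}=\infty .$$

Then $u_p$ is finite iff $k_1,\dots,k_p\in K$, and "$x<u_p$" is decidable.

*Block* $\mathbf k$ consists of the strings $a^{\langle\mathbf k\rangle}b^{x+1}$, $x\in\mathbb N$, where $\langle\mathbf k\rangle$ is a code of $\mathbf k$. Within a block we identify this string with $x$. For $1\le j\le n+1$, *phase* $j$ is the interval $[s_{j-1},s_j)$. It is *reached* iff $s_{j-1}<\infty$. Let $e$ be the last phase reached. It is the only infinite one.

For $j\le e$, define $c_j:[0,s_j)\to V_j$ by

$$c_j(x)=\begin{cases}f_{j-1}(c_{j-1}(x)),&\text{if }x<s_{j-1},\\ \text{element number }(x\bmod |V_j|)\text{ of }V_j,&\text{otherwise.}\end{cases}$$

We call $c(x)=c_e(x)$ the colour of $x$. For $i\le\min(e,n)$, let

$$L_i=L_i^{\mathbf k}=\{x\mid c(x)\in H_i\}.$$

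These languages have three properties.

**(F1)** If $i\le j\le e$ and $x<s_j$, then $x\in L_i$ iff $c_j(x)\in H_i$. Indeed, $f_j,f_{j+1},\dots$ preserve membership in $H_i$. Take for $j$ the maximum of $i$ and the phase of $x$. This shows that membership in $L_i^{\mathbf k}$ is uniformly decidable, provided phase $i$ is reached.

**(F2)** The map $c$ is ultimately periodic, its range is $V_e$, and it takes each value infinitely often. Hence the $L_i$ are regular. They are non-empty, since $T_1\cap H_n\subseteq H_i$. By (P1), $L_i=L_{i'}$ iff $H_i=H_{i'}$. By (P3), the $L_i$ form a collection of height at most $h$.

**(F3)** Let $j<e$ and $x<s_j$. On text, assume also that $x\in L_j$. Then $c(x)=f_j(c_j(x))\in T_j\cup\{\bot\}$, since the later maps fix this set. If $j<n$, then $H_j$ and $H_{j+1}$ agree on $T_j$ by consistency. So $L_j$ and $L_{j+1}$ agree on all such $x$.

We set

$$\mathcal F=\{L_i^{\mathbf k}\mid u_{2i-2}<\infty\},\qquad \mathcal F^-=\{L_i^{\mathbf k}\mid u_{2i-1}<\infty\},$$

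where $1\le i\le n$. With names $(\mathbf k,i)$, both are indexed families. Thus $L_i$ enters $\mathcal F$ when phase $i$ begins, but it enters $\mathcal F^-$ only after one more computation has halted. This delay will prevent a class preserving hypothesis from turning into a later language.

An *extension* of $\mathcal F$ is an indexed family having the names of $\mathcal F$ and possibly further names, none of which denotes a language in $\mathcal F$.

**Theorem 4.** *Let $R$ be a requirement with $\rho\notin R$. Then $\mathcal F^-\notin P[R]$, and no extension of $\mathcal F$ is in $E[R]$. Both assertions remain true for IIMs with an oracle $A$ such that $K\not\le_T A$.*

*Proof.* First, we reduce the second assertion to the first. Let $M$ be an exact $R$-learner for an extension. We define an IIM $M'$. If the current hypothesis of $M$ has a name $(\mathbf k,i)$, let $i_0$ be least with $H_{i_0}=H_i$. Then $M'$ outputs the name $(\mathbf k,i_0)$ of $\mathcal F^-$, provided $u_{2i_0-1}$ is at most the length of the input and $L_{i_0}^{\mathbf k}$ is consistent with the data. In all other cases it outputs nothing.

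On a target $L_j^{\mathbf k}$ with $u_{2j-1}<\infty$, the final guess of $M$ has $H_i=H_j$. Hence $i_0\le j$, and $M'$ converges correctly. Its records are contractions of those of $M$. So $M'$ is an exact $R$-learner for $\mathcal F^-$.

Now suppose that $M$, with oracle $A$, is an $R$-learner for $\mathcal F^-$ with respect to a class preserving space $\mathcal G$. A *trap of length $j$* in block $\mathbf k$ is a sequence of segments $\sigma_1,\dots,\sigma_j$, each extending the preceding one, such that for all $i\le j$:

(a) $\sigma_i$ is an initial segment of a presentation of $L_i$, and its strings from block $\mathbf k$ lie below $s_i$;

(b) for each $w\in T_i$, the segment $\sigma_i$ contains some $x$ of phase $i$ with $c_i(x)=w$;

(c) $M$ has a current hypothesis $g_i$ on $\sigma_i$, and $G_{g_i}$ meets block $\mathbf k$.

Let $Q_0(\mathbf k)$ be true for all $\mathbf k$. For $1\le p\le2n$, let $Q_p(\mathbf k)$ say that $k_1,\dots,k_{p-1}\in K$ and that there is a trap of length $\lfloor p/2\rfloor$ satisfying

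(d) $G_{g_i}\ne L_{i'}$ whenever $i\le\lfloor p/2\rfloor$, $i'\le\lceil p/2\rceil$ and $H_i\neq H_{i'}$.

If $k_1,\dots,k_{p-1}\in K$, then phase $\lceil p/2\rceil$ is reached. Moreover, a single string witnesses that two languages differ. By (F1), the predicate $Q_p$ is therefore r.e. in $A$.

*Claim A.* If $Q_{p-1}(\mathbf k)$ holds, $k_1,\dots,k_{p-1}\in K$ and $k_p\notin K$, then $Q_p(\mathbf k)$ holds.

*Case 1.* $p=2j+1$.

Take the trap of length $j$ given by $Q_{p-1}$. The members of $\mathcal F^-$ in block $\mathbf k$ are just $L_1,\dots,L_j$. Since $\mathcal G$ is class preserving, (c) shows that each $G_{g_i}$ is one of them. By (d), $G_{g_i}=L_i$. By (F2), this language differs from $L_{j+1}$ whenever $H_i\neq H_{j+1}$. So the same trap witnesses $Q_p$.

*Case 2.* $p=2j$.

Take the trap of length $j-1$ given by $Q_{p-1}$, where $\sigma_0$ is empty. Now $L_j\in\mathcal F^-$ and $s_j=\infty$. By (a) and (F3), $\sigma_{j-1}$ extends to a presentation of $L_j$. Every sufficiently long initial segment $\sigma_j$ of it satisfies (a), (b) and (c), with $G_{g_j}=L_j$. The new instances of (d) follow from (F2). This proves Claim A.

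*Claim B.* For every $p\le 2n$ and all $k_{p+1},\dots,k_{2n}$, there are $k_1,\dots,k_p\in K$ with $Q_p(\mathbf k)$.

We use induction on $p$, the case $p=0$ being trivial. Fix $k_{p+1},\dots,k_{2n}$, and let

$$S=\{k_p\mid Q_p(\mathbf k)\text{ holds for some }k_1,\dots,k_{p-1}\in K\}.$$

This set is r.e. in $A$. By the induction hypothesis and Claim A, it includes the complement of $K$. If it were equal to that complement, we would have $K\le_T A$. Hence $S$ meets $K$, and Claim B follows.

Take $\mathbf k\in K^{2n}$ with $Q_{2n}(\mathbf k)$, and take a witnessing trap. Then $e=n+1$, and as in Case 1 we get $G_{g_i}=L_i$ for all $i\le n$. Extend $\sigma_n$ to a presentation of $L_n$, and let $S_i$ be the set of strings in $\sigma_i$.

Since $L_i\neq L_{i+1}$, the guesses $g_1,\dots,g_n$ belong to distinct entries of the record of $M$, in this order. The entry of $g_i$ was made on a subset of $S_i$, and $L_i$ is consistent with $S_i$ by (a). Therefore $(S_i,L_i)_{i\le n}$ is a contraction of that record, and it lies in $R$.

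By (F2) and the choice of $W_{n+1}$, it has the same non-empty types as $\rho$. By (a), (b) and (F3), the non-blank colours of the strings of $S_j$ in block $\mathbf k$ are exactly the elements of $T_j$. Strings outside the block belong to no $L_i$. Hence $L_i$ and $L_n$ agree on $S_j$ iff $H_i$ and $H_n$ agree on $T_j$. So the two records are similar, and $\rho\in R$, a contradiction.

q.e.d.

Next, we show that a better hypothesis space avoids $\rho$. However complicated $\rho$ may be, the records $\Gamma(m,l)$ suffice.

**Theorem 5.** *On text, some extension of $\mathcal F$ by regular languages has a class preserving learner all of whose records are of the form $\Gamma(m,l)$ with $l\le h$.*

*Proof.* Let $q=|V_1|\cdots|V_{n+1}|$. Assign different binary digit positions to the pairs $(j,i)$ with $1\le i\le j\le n+1$. Let $B_{j,i}$ be the set of all $x$ such that $\lfloor x/q\rfloor$ has digit 1 at the position of $(j,i)$. For every reached phase $j$ and every $i\le\min(j,n)$, let

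$$Z_{j,i}=\bigl(L_i\cap[0,s_j)\bigr)\cup\bigl(B_{j,i}\cap[s_j,\infty)\bigr).$$

Taken over all blocks, these regular languages form a hypothesis space. If $j=e$, then $Z_{j,i}=L_i$. If $j<e$, we call $Z_{j,i}$ *spoilt*. In phase $e$, the colour of $x$ depends only on $x\bmod q$. Therefore:

**(I)** Every colour in $V_e$, including $\bot$, occurs together with every combination of memberships in the spoilt languages of the block.

In particular, each spoilt language is incomparable with every other $Z_{j,i}$ of its block. Being spoilt is an r.e. property of the name. So adding the spoilt languages to $\mathcal F$ gives an extension, and our hypothesis space is class preserving for it.

Let $T$ be the set of strings in $t_x$. It determines the block.

$M(t_x)=$ "If the current hypothesis includes $T$, output nothing. Otherwise, let $j$ be the phase containing $\max(T\cup\{x\})$. Compute the languages $Z_{j',i}$, $j'\le j$, as they would be if $s_j=\infty$. If those that include $T$ have a least element under inclusion, output one of its names $Z_{j',i}$. Otherwise, output nothing."

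The languages computed are explicitly given ultimately periodic sets, so their inclusions are decidable. By (F1), they agree with the true ones below $s_j$. Hence each guess is consistent, and it is changed only after it has been refuted.

A guess made while $j<e$ is spoilt. A guess made when $j=e$ is the least member of the block that includes the data, so it is included in the target. In neither case does the guess properly include the target. Thus each wrong guess is eventually refuted and never returns. Once $j=e$ and the data refute all members not including the target, the only possible new guess is the target. Consequently, $M$ converges correctly, and its record is justified.

The guesses made with $j=e$ form an ascending chain. Such a chain either has a single spoilt member, or consists of at most $h$ languages $L_i$. So the record consists of distinct spoilt languages, followed by a possibly empty chain of at most $h$ languages $L_i$. By (I), it is some $\Gamma(m,l)$ with $l\le h$, where $l=1$ if all guesses are spoilt.

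q.e.d.

It remains to avoid the records $\Gamma(m,l)$ themselves. Let $m\ge1$ and $n=m+l$. We use a *standard copy* of $\Gamma(m,l)$. It has one string for each non-empty type $X\subseteq\{1,\dots,n\}$ compatible with the chain, and we denote that string by $X$, too. Set

$$H_i=\{X\mid i\in X\},\qquad T_j=\{X\mid X\supseteq\{j,\dots,n\}\},\qquad W_j=T_j\cup\{X\mid X\subseteq\{1,\dots,j-1\}\},$$

and let $W_{n+1}$ contain all $X$.

For $i<j$, the window $W_j$ contains $\{j,\dots,n\}\in H_j\setminus H_i$. If also $i\le m$, it contains $\{i\}\in H_i\setminus H_j$. Moreover, $W_j\cap H_j=T_j$. Hence the record is $l$-patient, and all $f_j$ are identity maps.

**Theorem 6.** *Let $R$ be a requirement for text, and let $\mathcal F$ be built from the standard copy of $\Gamma(m,l)$, where $m\ge1$.*

(1) *If CROSS $\in R$ and $l\le h(R)$, then $\mathcal F\in P[R]$.*

(2) *If $m=l=1$ and UP $\in R$, then some extension of $\mathcal F$ by regular languages is in $P[R]$.*

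(3) *If $m=l=1$ and DOWN $\in R$, then $\mathcal F\in C[R]$.*

*Proof.* No string ever changes its colour, so $c$ is recursive uniformly in $\mathbf k$. Write $\hat H=c^{-1}(H)$. For $i\le \min(e,n)$ we have $\hat H_i=L_i$. For $e<i\le n$ we have $\hat H_i=L_e$, since $H_i$ and $H_e$ agree on $W_e$. Thus the languages $\hat H_1,\dots,\hat H_n$ of all blocks form a class preserving space for $\mathcal F$.

For (1), we define:

$M(t_x)=$ "If a colour $\{i\}$ with $i\le m$ has appeared, choose this $i$. Otherwise, choose the largest $i>m+1$ such that the colour $\{i,\dots,n\}$ has appeared, or $i=m+1$ if there is none. Output $\hat H_i$ if it is consistent with the data."

Let the target be $L_j$.

*Case 1.* $j\le m$ and $j=e$.

None of the colours mentioned appears, and $\hat H_{m+1}=L_j$. The record has length one.

*Case 2.* $j\le m$ and $j<e$.

Of the colours mentioned, just $\{j\}$ appears. So $M$ ends with $L_j$, possibly after guessing $\hat H_{m+1}$. In the latter case the colours $\{1,\dots,n\}$, $\{j\}$ and $\{j+1,\dots,n\}$, all of which lie in $W_e$, show that the record is CROSS.

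*Case 3.* $j>m$.

No colour $\{i\}$ with $i\le m$ appears, and $\{i,\dots,n\}$ appears iff $i\le j$. The chosen index rises to $j$, and each rise refutes the earlier guesses. The record is $\Gamma(0,l')$ for some $l'\le l$.

All these records lie in $R$. This proves (1).

Now let $m=l=1$, and set $Z^\cap=\hat H_1\cap\hat H_2$ and $Z^\cup=\hat H_1\cup\hat H_2$. If $e=1$, both equal $L_1$. If $e>1$, then $Z^\cap\subset L_i\subset Z^\cup$ for $i=1,2$. Consider the IIM that guesses $Z$ as long as only the colour $\{1,2\}$ has appeared, and guesses $\hat H_i$ as soon as $\{i\}$ appears.

With $Z=Z^\cap$, it class preservingly identifies the extension of $\mathcal F$ by the languages $Z^\cap$ of the blocks with $e>1$. Its records have length one or are UP. With $Z=Z^\cup$, it identifies $\mathcal F$, and its records have length one or are DOWN. This proves (2) and (3).

q.e.d.

*Proof of Theorem 1.* Since CROSS is 1-patient, the four cases exclude one another. Theorem 2 gives (A) and the equalities in (B). In Case (B), the family built from CROSS is in $C[R]\setminus E[R]$ by Theorems 4 and 6(3). Theorems 2(1) and 3 give (C).

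In Case (D), $R$ contains UP or CROSS, and it omits some $h$-patient record. We choose a patient record $\rho\notin R$ whose family has an extension $\mathcal F^+\in P[R]$.

- If CROSS $\notin R$, then UP $\in R$. Let $\rho$ be CROSS and apply Theorem 6(2).
- If CROSS $\in R$ but $\Gamma(m,l)\notin R$ for some $m$ and some $l\le h$, then $m\ge1$. Let $\rho=\Gamma(m,l)$ and apply Theorem 6(1).
- Otherwise, let $\rho$ be any $h$-patient record outside $R$ and apply Theorem 5.

The learner for $\mathcal F^+$ also witnesses $\mathcal F^-\in C[R]$. By Theorem 4, $\mathcal F^+\notin E[R]$ and $\mathcal F^-\notin P[R]$, even with an oracle that does not compute $K$.

Conversely, with oracle $K$ one can list the finitely many members of either family in a given block, and compare them with a hypothesis. Translate each guess of the above learner into an index of the family, and drop the guess if there is no such index. All these guesses are consistent, so the new records are contractions of the old ones. This yields exact $R$-learners for both families.

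q.e.d.

## 6. Consequences

In this section all learning is from text.

**Corollary 7.** *The learning types with $E[R]=C[R]$ are precisely $FIN\subset LIM^1\subset LIM^2\subset\dots\subset LIM$. Moreover, $P[R]$ is closed under indexed subfamilies if and only if it is one of these types.*

*Proof.* The requirement that the guesses of a record have height at most $h$ falls under (C) and yields $LIM^h$. The family built from CROSS lies in $LIM^1\setminus FIN$, and finite chains separate the remaining types. All these types are closed under indexed subfamilies by Proposition 1. In Case (D), $\mathcal F^+$ and $\mathcal F^-$ refute this closure property.

q.e.d.

Lange and Zeugmann (1993a, Section 5) asked whether the languages added to a hypothesis space can themselves be learnt. In Case (D), a gain over class preserving learning is always attainable with such languages, since $\mathcal F^+\in P[R]$. In Case (B) it never is, since $P[R]=FIN$. The latter observation extends their Theorem 12.

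The next corollary says that the normal form of Theorem 3 cannot be improved.

**Corollary 8.** *For every requirement $R$ and every $h\le\infty$, the following are equivalent: $LIM^h\subseteq E[R]$; $LIM^h\subseteq P[R]$; $R$ contains all $h$-patient records.*

*Proof.* If $\rho$ is $h$-patient, then $\mathcal F^-\in LIM^h$ by (F2) and Theorem 5. Now apply Theorems 3 and 4.

q.e.d.

Say that $R$ has *degree* $d$ iff a consistent record lies in $R$ whenever all its contractions of length at most $d$ do. Every notion in the table of Section 2 has finite degree.

**Corollary 9.** *For a requirement $R$ of degree $d$, its case in Theorem 1 can be computed from $d$ and the finite list of similarity classes of its consistent records of length at most $d$.*

*Proof.* The list decides membership in $R$ for consistent records of finite languages. It also determines $h=h(R)$, which is infinite iff $\Gamma(0,d)\in R$. So only Condition (C) remains to be tested.

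Suppose an $h$-patient record has a contraction of length at most $d$ outside $R$. Keep the entries used by this contraction and the last entry. Between any two kept neighbours with the same language, also keep one entry with a different language. With the inherited windows, this is an $h$-patient record outside $R$ of length at most $2d+1$.

A string matters only through its memberships in the sets $H_i$, $T_i$ and $W_i$. Hence a finite search decides whether such a record exists.

q.e.d.

**Corollary 10.** *There are continuum many types $E[R]$. For all but countably many of them, $E[R]\subset P[R]\subset C[R]$.*

*Proof.* For $n\ge3$, let $\rho_n$ be a record of length $n$ with one string of each of the types $\{1,\dots,n\}$, $\{i\}$ and $\{i,i+1\}$, where $n+1$ is read as $1$. Let every $T_j$ consist of the string of type $\{1,\dots,n\}$. For $j\le n$, let $W_j$ also contain the strings of type $\{i\}$ with $i<j$. This shows that $\rho_n$ is patient. Let $\mathcal F_n$ be its family.

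For $S\subseteq\{3,4,\dots\}$, let $R_S$ forbid, for each $n\in S$, that some $n$ guesses, taken in any order, have exactly the non-empty types of $\rho_n$. If $n\in S$, then $\mathcal F_n\notin E[R_S]$ by Theorem 4.

If $n\notin S$, use the learner of Theorem 3 for $\mathcal F_n$. Its guesses are consistent, so they lie in one block. A block has at most $n$ languages, and for $3\le n'<n$ the two-element types of $n'$ of them contain no cycle. Hence $\mathcal F_n\in E[R_S]$.

So the types $E[R_S]$ are pairwise different. The second assertion follows from Theorem 1.

q.e.d.

## 7. Learning from Informant

Negative data can refute an overly general guess. As a result, both Case (B) and the intermediate types $LIM^h$ disappear.

**Theorem 11.** *Let $R$ be a requirement for informant.*

(1) *If $R$ contains no elementary record, then $E[R]=P[R]=C[R]=FIN$.*

(2) *If $R$ contains all patient records, then $E[R]=P[R]=C[R]=LIM$.*

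(3) *Otherwise, $E[R]\subset P[R]\subset C[R]$, and families of regular languages witness both separations.*

*Proof.* Theorems 2 and 3 give (1) and (2). For (3), by Theorem 4 it suffices to find a patient $\rho\notin R$ such that some extension of its family by regular languages is in $P[R]$. In each of two cases we define one further hypothesis $Z$ per block.

*Case 1.* $R$ contains an elementary record $\tau$ and omits an elementary record $\rho$.

Up to similarity, $\rho$ is patient. Indeed, let $T_1=W_1=\{w\}$ with $w\in H_1\cap H_2$, and let $T_2=W_2=W_3$ contain $w$ and a string of every type. Set

$$Z=\bigl(L_1\cap[0,s_1)\bigr)\cup\bigl(B\cap[s_1,\infty)\bigr).$$

Here $B=\emptyset$ if $\tau$ is UP, $B=\mathbb N$ if $\tau$ is DOWN, and $B=B_{1,1}$ as in the proof of Theorem 5 if $\tau$ is CROSS.

If $e=1$, then $Z=L_1$. If $e>1$, then $Z$, $L_1$ and $L_2$ agree below $s_1$ by (F3). They share a string there, because $s_1\ge2=|V_1|$. By (F2), $Z$ is a proper subset of both $L_1$ and $L_2$, a proper superset of both, or incomparable with both, according to $\tau$.

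Extend $\mathcal F$ by the languages $Z$ of the blocks with $e>1$. If the data refute $Z$, then $e>1$, and the target is $L_1$ or $L_2$.

*Case 2.* $R$ contains all three elementary records.

Let $\rho$ be any patient record outside $R$. Take $\mathcal F$ itself as the extension, and let $Z=L_{\min(e,n)}$. By (F3), $Z$ agrees with each $L_i$ below $s_i$. So a string of phase $j$ lies in $Z$ iff it lies in $L_{\min(j,n)}$, and $Z$ is recursive uniformly in $\mathbf k$. If a string of phase $j$ refutes $Z$, then the target is among $L_1,\dots,L_{j-1}$.

In both cases the languages $Z$ and the members of $\mathcal F$ form a class preserving space. The learner waits for a positive example, which reveals the block. Then it outputs $Z$ if $Z$ is consistent with the data. If $Z$ is ever refuted, the learner obtains a finite list of languages $L_i$ containing the target. By (F2), it knows which of them are equal. It waits until only one language of the list is consistent, and outputs that one.

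Each record has length one or is elementary. In Case 1, the only elementary record that can arise is $\tau$. Hence this IIM is an $R$-learner.

q.e.d.

## 8. Conclusions and Open Problems

Dependence on the hypothesis space is not peculiar to monotonicity. Among the requirements considered here, it is absent only for finite learning and for learning in the limit, possibly with a bound on the height. Reductions of the halting problem suffice to establish every instance of it.

Some limits of the result should be stated. First, similarity ignores cardinalities, and this assumption cannot simply be dropped. For example, demanding that the target be finite gives a further type that is independent of the hypothesis space. A classification of all requirements invariant under permutations of the strings remains open.

Second, restrictions on the learner's memory are not properties of records, so they are not covered.

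Third, Corollary 8 describes the requirements that cost nothing in exact or class preserving learning. We have no comparable criterion for $C[R]=LIM$, where the learner has much more influence on the Venn diagram of its guesses.
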